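# LIMITATIONS OF METROPOLIS-COUPLED MCMC, AND OF EVERY EFFICIENT SAMPLER, ON MIXTURES OF TWO PHYLOGENIES

Claude

*Autonomous unpublished manuscript*

Mossel and Vigoda showed that the usual Markov chains for Bayesian phylogenetics can need $\exp(cN)$ steps on $N$ characters drawn from a mixture of two five-leaf trees. They left open whether Metropolis coupling, in which heated chains run alongside the original one, overcomes such mixtures. We show that in general it does not. For every $\delta>0$ and every large $n$, we construct a mixture of two $n$-leaf trees on which every Metropolis-coupled scheme needs $|\Omega_n|^{1-\delta}\exp(c\beta nN)$ updates, where $|\Omega_n|$ is the number of topologies and $\beta$ is the smallest inverse temperature used. This holds for any number of chains, any temperatures and any irreducible reversible mutation model, as soon as $N\ge C\log n$. It is optimal up to the constants $\delta$ and $c$. We also prove that, unless NP = RP, no polynomial-time algorithm samples the posterior on data from two-tree mixtures.

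**1. Introduction.** Bayesian programs for phylogeny explore the posterior distribution by a Markov chain that repeatedly rearranges a tree. Their output can be trusted only if the chain has had time to converge. A natural source of difficulty is data that combine genes with different histories, for which the posterior may have several separated peaks.

Mossel and Vigoda [12, 13] made this difficulty rigorous. They found two trees on five leaves whose mixture forces the standard chains to take $\exp(cN)$ steps on $N$ characters. Štefankovič and Vigoda [16] obtained slow mixing from two five-leaf trees with a common topology. In the other direction, they proved fast mixing for enough data from one tree with very short edges [17].

In practice, the remedy for separated peaks is Metropolis-coupled Markov chain Monte Carlo, or MC$^3$ [9], which is used in MrBayes [10]. Several chains run on flattened versions of the posterior and exchange their states. Whether the lower bound extends to MC$^3$ is the first question raised in Section 3 of [13]. On five leaves it does not, if the temperatures may be chosen freely: one sufficiently hot chain makes the mixing time independent of $N$ (Proposition 6). The question is therefore about the dependence on the number $n$ of species.

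We prove that on some mixtures of two trees, no choice of temperatures makes MC$^3$ substantially faster than listing all the topologies. For an unheated chain, the same theorem gives the lower bound $\exp(cnN)$, even if a step may consist of $cn$ rearrangements. A second theorem shows that sampling the posterior on two-tree mixtures is NP-hard, so that better proposals or starting trees cannot remove the problem in general.

Several earlier ideas enter the proofs. Bhatnagar and Randall [3] showed that a first-order phase transition defeats tempering for the mean-field Potts model. Woodard, Schmidler and Huber [19] identified a tall narrow mode competing with a wide one as a general obstruction. Our task is to produce this obstruction in tree space from only two generating trees.

It is also well known that likelihood reduces to parsimony when edges are short [17, 18]. Roch [15] and Chor and Tuller [5] used this connection to prove that maximum likelihood is NP-hard on worst-case data. In those arguments the total mutation rate is small, so that most characters are constant. We prove a version of the approximation in [17] that is uniform in $n$. It applies when a character carries order $n$ mutations, and it needs only logarithmically many random characters. Finally, the view of parsimony as a Steiner problem, and reductions to it from vertex cover, go back to [6, 8]. We need a reduction that fits inside a product of two trees.

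1.1. *Results for the binary model.* Let $\Omega=\Omega_n$ be the set of unrooted trees with leaf set $[n]$ whose internal vertices have degree three. Then $|\Omega|=(2n-5)!!=n^ne^{O(n)}$.

In the Cavender–Farris–Neyman (CFN) model, a uniform bit is placed at one vertex of a tree. It is propagated along the edges, flipping on an edge of length $l$ with probability $(1-e^{-2l})/2$. The bits at the leaves form a *character*. For data $\mathbf D=(D_1,\dots,D_N)$, a topology $T$ and edge lengths $\mathbf l$, let $\Pr(\mathbf D|T,\mathbf l)=\prod_t\Pr(D_t|T,\mathbf l)$. Given a prior $\Psi$ on pairs $(T,\mathbf l)$, the posterior probability $\pi(T)$ is proportional to
$$w(T)=\int \Pr(\mathbf D|T,\mathbf l)\,\Psi(T,d\mathbf l).$$

For $\beta\in[0,1]$, the *heated posterior* is
$$\pi_\beta(T)\propto w(T)^\beta\qquad\text{or}\qquad \pi_\beta(T,d\mathbf l)\propto \Pr(\mathbf D|T,\mathbf l)^\beta\,\Psi(T,d\mathbf l),$$
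according as the state space is discrete (topologies) or continuous (topologies with edge lengths). Our lower bounds hold in both cases.

A *tree bisection and reconnection* (TBR) move deletes an edge and suppresses the resulting vertices of degree two. It then rejoins the two components by a new edge, each end of which subdivides an edge or is an isolated leaf. Nearest-neighbor interchanges (NNI) and subtree pruning and regrafting (SPR) are special cases.

Fix a *ladder* $1=\beta_1\ge\dots\ge\beta_M\ge0$. A *tempered chain of range $r$* is a Markov chain on $M$-tuples of states, not necessarily reversible or time-homogeneous, with two properties:

1. Every step preserves $\Pi=\pi_{\beta_1}\otimes\dots\otimes\pi_{\beta_M}$.
2. Every topology present after a step is within $r$ TBR moves of some topology present before it.

The ladder and the transition rules may depend on the data in any way. MC$^3$ with NNI, SPR or TBR proposals and any valid exchange rule has range 1. The chains of [13] are the case $M=r=1$. The *mixing time* $T_{\rm mix}$ is the least $t$ such that, from every initial state, the law at time $t$ is within total variation distance $1/4$ of $\Pi$.

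THEOREM 1. *Consider the CFN model, with a uniform prior on topologies and independent exponential edge lengths of a fixed mean. For every $\delta\in(0,1)$ there are $c,C>0$ such that, for every $n\ge C$, there are two $n$-leaf trees with the following property. Let $N\ge C\log n$ characters be drawn independently from their equal mixture. Then, with probability at least $1-e^{-cN}$, every tempered chain of range at most $cn$, on any ladder, satisfies*
$$M\cdot T_{\rm mix}\ \ge\ |\Omega_n|^{1-\delta}\exp(c\,\beta_M\,nN).\tag{1}$$

REMARK 2. The left side of (1) counts tree updates when each of the $M$ chains is updated at every step. The factor $|\Omega_n|^{1-\delta}$ does not depend on the ladder. It is superexponential in $n$, although the data may have only $O(n\log n)$ entries. The proof shows that the same time is needed for the unheated coordinate alone to converge.

1.2. *General mutation models.* Let $\mathcal A$ be an alphabet of size $q\ge2$ and let $Q$ be a rate matrix on $\mathcal A$. An edge of length $l$ has transition matrix $P_l=\exp(lQ)$.

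ASSUMPTION 1. The matrix $Q$ is irreducible and reversible with stationary law $\mu$. The state at the root has law $\mu$, and time is scaled so that $\sum_\alpha\mu_\alpha|Q_{\alpha\alpha}|=1$.

Unlike [13], we do not require all states to have the same exit rate, so the general time-reversible model is included.

A *source tree* is a rooted binary tree with leaf set $[n]$ and positive edge lengths. Its *height* is the largest distance from the root to a leaf. Given source trees $S_1,S_2$ and weights $p_1,p_2>0$ with sum 1, a character of the *mixture* is obtained by choosing $s$ with probability $p_s$ and running the model on $S_s$. As in [13], the posterior is computed under the single-tree model with the correct $Q$.

1.3. *Statement of the general theorems.* Since $n$ grows, we need a condition on the prior that is uniform in $n$.

DEFINITION 3. A prior $\Psi$ is *$(a,B)$-regular* if, for every $T\in\Omega_n$,
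$$\Psi\big(T,[a,2a]^{E(T)}\big)\ge \frac{e^{-Bn}}{|\Omega_n|}\qquad\text{and}\qquad \Psi\big(T,[0,\infty)^{E(T)}\big)\le\frac{e^{Bn}}{|\Omega_n|}.$$

REMARK 4. Suppose that the topology is uniform and the edge lengths are independent with a fixed law giving positive mass to $[a,2a]$. Then the prior is $(a,B)$-regular with $B$ independent of $n$.

THEOREM 5. *Fix $Q$ satisfying Assumption 1, weights $p_1,p_2$ and $\delta\in(0,1)$. For all sufficiently small $a>0$ and all $B>0$ there are $c,C>0$ such that the following holds. For every $n\ge C$ there are source trees $S_1,S_2$, of height at most $a$ and with all edge lengths at least $c/\log n$, with this property:*

*If $N\ge C\log n$ characters are drawn independently from the mixture, then with probability at least $1-e^{-cN}$, inequality (1) holds for every $(a,B)$-regular prior, every ladder and every tempered chain of range at most $cn$.*

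Theorem 1 is a special case. The next statement shows that neither factor in (1) can be improved, apart from the constants $\delta$ and $c$.

PROPOSITION 6. *Fix $Q$, $a$ and $B$. There is a constant $C$ such that, for any data, any $(a,B)$-regular prior and any $\beta\in[0,1]$, some MC$^3$ chain on topologies, with SPR proposals and ladder $(1,\beta)$, satisfies*
$$T_{\rm mix}\le n^C\,|\Omega_n|\exp(C\beta nN).$$

The last theorem applies to arbitrary algorithms, even ones that are told the generating trees.

THEOREM 7. *Fix a rational $Q$ satisfying Assumption 1 and rational weights $p_1,p_2$. For all sufficiently small rational $a>0$ and all $B>0$ there is a $C$ such that the following holds. Fix an $(a,B)$-regular prior for each $n$, and a polynomially bounded, efficiently computable $N=N(n)\ge C\log n$.*

*Consider a randomized polynomial-time algorithm that receives two source trees of height at most $a$ with rational edge lengths, and $N$ independent characters $\mathbf D$ from their mixture. It outputs a topology, whose law given $\mathbf D$ is $\nu_{\mathbf D}$. If*
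$$\mathbf E_{\mathbf D}\,\|\nu_{\mathbf D}-\pi\|_{\rm TV}\le0.99$$
*for all large $n$ and all such pairs of trees, then* NP = RP.

**2. Proofs of the general theorems.** We first show that the log-likelihood of every topology is governed by the length of a Steiner tree in a product of two trees. We then design one product with a narrow optimum next to a wide plateau, and another that encodes vertex cover.

2.1. *Likelihood and Steiner length.* A *marked tree* is a finite rooted tree $S$ with edge lengths $\ell(e)\ge0$ and a map $x:[n]\to V(S)$. Write $d_S$ for its path metric, and $X_e$ for the set of species $i$ such that $x(i)$ lies below the edge $e$. A source tree is marked by its leaves.

DEFINITION 8. Let $T$ be a finite tree whose leaves are labeled by a set $I\subseteq[n]$. Put
$$\Lambda_S(T)=\min_f\sum_{uv\in E(T)}d_S(f(u),f(v)),$$
where $f:V(T)\to V(S)$ ranges over the maps with $f(i)=x(i)$ for $i\in I$. For $X\subseteq[n]$, let $\operatorname{cut}_T(X)$ be the least number of edges of $T$ whose removal separates $I\cap X$ from $I\setminus X$.

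The following cut decomposition is familiar from location theory (compare [14]).

LEMMA 9. $\Lambda_S(T)=\sum_{e\in E(S)}\ell(e)\operatorname{cut}_T(X_e)$.

PROOF. Write $\partial U$ for the edge boundary of a vertex set $U$. The cost of a map $f$ is $\sum_e\ell(e)|\partial U_e|$, where $U_e$ is the set of vertices mapped below $e$. Since $U_e\cap I=X_e\cap I$, the left side is at least the right side.

Conversely, among the sets $U\subseteq V(T)$ with $U\cap I=X_e\cap I$ and $|\partial U|=\operatorname{cut}_T(X_e)$, let $U_e$ be one with the fewest vertices. For any $U,U'$, both
$$|\partial(U\cap U')|+|\partial(U\cup U')|\quad\text{and}\quad|\partial(U\setminus U')|+|\partial(U'\setminus U)|$$
are at most $|\partial U|+|\partial U'|$. If $e$ is below $e'$, the first bound shows that $U_e\cap U_{e'}$ is also a minimum cut for $X_e$, so $U_e\subseteq U_{e'}$. If $e$ and $e'$ are incomparable, the second bound shows in the same way that $U_e\cap U_{e'}=\varnothing$. Hence, for each $v$, the set $\{e:v\in U_e\}$ is a path from the root of $S$ to some vertex $f(v)$. This $f$ agrees with $x$ on $I$ and has the required cost. □

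Until Lemma 13, let $S_1,S_2$ be arbitrary source trees of height at most $a$, and put
$$\Lambda=p_1\Lambda_{S_1}+p_2\Lambda_{S_2}.$$
Mapping all internal vertices to the root gives $\Lambda(T)\le a|I|$. Fix $\varepsilon\in(0,1)$ and let $K=\lceil4/\varepsilon\rceil$. In Lemmas 10–12, $a$ is sufficiently small in terms of $Q$ and $\varepsilon$, and the constants in $O(\cdot)$ depend only on $Q$ and $\varepsilon$. In particular, neither depends on $n$.

Let $\lambda=\max_\alpha|Q_{\alpha\alpha}|$. Let $\rho(\alpha,\alpha')$ be the least number of jumps of positive rate leading from $\alpha$ to $\alpha'$. By Assumption 1, $\rho$ is a metric bounded by $q$. For the $t$th character, let $s_t$ be the chosen class and let $\sigma_t:V(S_{s_t})\to\mathcal A$ record the states of all vertices.

A *split* $\chi$ of a set $I$ is a partition into two nonempty parts. Let $F(I,\chi)$ be the fraction of characters whose level sets on $I$ are the two parts of $\chi$. Put
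$$W(I,\chi)=\sum_{s=1,2}p_s\sum\big\{\ell(e):e\in E(S_s),\ \{I\cap X_e,\,I\setminus X_e\}=\chi\big\}.$$

LEMMA 10. *There are $c,C>0$, depending only on $Q,\varepsilon,a$, such that for $N\ge C\log n$ the following hold simultaneously with probability at least $1-e^{-cN}$.*

- *For all $y_1,y_1'\in V(S_1)$ and $y_2,y_2'\in V(S_2)$,*
$$\frac1N\sum_t\rho\big(\sigma_t(y_{s_t}),\sigma_t(y'_{s_t})\big)\le\sum_{s}p_s\,d_{S_s}(y_s,y_s')+a^2.\tag{2}$$
- *For every $I\subseteq[n]$ with $2\le|I|\le3K$, at least half of the characters are constant on $I$, and every split $\chi$ of $I$ satisfies*
$$F(I,\chi)\ge W(I,\chi)-O(a^2).\tag{3}$$

PROOF. By stationarity, the expected number of jumps on a path equals its length. So the mean of the left side of (2) is at most $\sum_sp_sd_{S_s}(y_s,y_s')$.

The subtree of $S_s$ spanned by the root and $I$ has length at most $3Ka$. A character is therefore constant on $I$ with probability at least $1-3Ka\ge3/4$. The probability that this subtree carries exactly one jump, located on a given edge $e$, is at least
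$$\sum_\alpha\mu_\alpha|Q_{\alpha\alpha}|\,\ell(e)\,e^{-3K\lambda a}=\ell(e)e^{-3K\lambda a}.$$
These events are disjoint for different $e$. Since $W(I,\chi)\le3Ka$, we get $\mathbf EF(I,\chi)\ge W(I,\chi)-O(a^2)$.

We are considering at most $(2n)^4+2(2n+1)^{3K}$ averages, each of $N$ independent variables in $[0,q]$. By Hoeffding's inequality, each deviates from its mean by more than $a^2$ with probability at most $2\exp(-2Na^4/q^2)$. A union bound finishes the proof. □

Write $\mathcal L(T,\mathbf l)=-N^{-1}\log\Pr(\mathbf D|T,\mathbf l)$. The next two lemmas bound this quantity from both sides.

LEMMA 11. *Suppose that $n\ge1/a$ and that the event of Lemma 10 holds. For every $T\in\Omega$ and every $\mathbf l\in[a,2a]^{E(T)}$,*
$$\mathcal L(T,\mathbf l)\le(\Lambda(T)+\varepsilon an)\log(1/a).$$

PROOF. We have $P_l=e^{-\lambda l}\exp(l(Q+\lambda\,\mathrm{Id}))$, and $Q+\lambda\,\mathrm{Id}$ has nonnegative entries. Keeping one term of the exponential series gives
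$$P_l(\alpha,\alpha')\ge e^{-2\lambda a}(c_0a)^{\rho(\alpha,\alpha')}\qquad(a\le l\le2a),$$
for some $c_0=c_0(Q)\in(0,1]$.

Let $f_s$ attain $\Lambda_{S_s}(T)$. The assignment $v\mapsto\sigma_t(f_{s_t}(v))$ extends $D_t$ to all of $V(T)$. Its probability under $(T,\mathbf l)$ is thus a lower bound for $\Pr(D_t|T,\mathbf l)$. Take logarithms, average over $t$, and apply (2) to the images of each of the $2n-3$ edges of $T$. This gives
$$\mathcal L(T,\mathbf l)\le\log\frac1{\min_\alpha\mu_\alpha}+4\lambda an+\big(\Lambda(T)+2na^2\big)\log\frac1{c_0a}.$$
Since $\Lambda(T)\le an$ and $an\ge1$, the right side is $\Lambda(T)\log(1/a)+O(an)$. The lemma follows for small $a$. □

The reverse bound must hold for all edge lengths. To keep it uniform in $n$, we cut $T$ into pieces of bounded size.

LEMMA 12. *On the event of Lemma 10, for every $T\in\Omega$ and every $\mathbf l$,*
$$\mathcal L(T,\mathbf l)\ge(\Lambda(T)-\varepsilon an)\log(1/a).$$

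PROOF. Root $T$ at an internal vertex. As long as at least $K$ species remain, choose a lowest vertex with at least $K$ remaining species below it, and remove it together with its remaining descendants. Any vertices left at the end form one more piece. This partitions $V(T)$ into connected sets $V_1,\dots,V_J$, listed in order of removal, with $J\le n/K+1$. The set $I_j$ of species in $V_j$ has size at most $3K$.

Below, sums and products over $j$ are restricted to $|I_j|\ge2$. For these $j$, let $T_j$ be the subtree spanned by $I_j$ and let $u_j$ be its top vertex.

An optimal map $T_j\to S_s$ extends to $V_j$ at no cost, by giving each vertex the image of the nearest vertex of $T_j$. A piece with at most one species can be mapped to a single point. Each of the $J-1$ edges between pieces then costs at most $2a$. Hence
$$\sum_j\Lambda(T_j)\ge\Lambda(T)-2an/K\ge\Lambda(T)-\varepsilon an/2.\tag{4}$$

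For a character $D$, let $g_j(D)$ be the maximum over $\alpha$ of the probability, under $(T,\mathbf l)$, of seeing $D$ on $I_j$ given state $\alpha$ at $u_j$. No later piece contains a descendant of $u_j$. By the Markov property, the probability of seeing $D$ on $I_j$, given the states on all later pieces, is at most $g_j(D)$. Thus $\Pr(D|T,\mathbf l)\le\prod_jg_j(D)$, and so
$$\mathcal L(T,\mathbf l)\ge\sum_j\mathcal L_j,\qquad\text{where }\ \mathcal L_j=-\frac1N\sum_t\log g_j(D_t).$$
Every character makes a nonnegative contribution to $\mathcal L_j$. We claim that
$$\mathcal L_j\ge\Lambda(T_j)\log(1/a)-O\big(a\log\log(1/a)\big).\tag{5}$$
Put $l_*=a\log^2(1/a)$. As in [13, 17], we treat short and long trees separately.

Suppose first that the total $\mathbf l$-length of $T_j$ is at most $l_*$. Whatever the state at $u_j$, the number of jumps on $T_j$ is dominated by a Poisson variable of mean $\lambda l_*$. It is therefore at least $h$ with probability at most $(\lambda l_*)^h$. A character with level sets $\chi=\{X,I_j\setminus X\}$ on $I_j$ requires at least $\operatorname{cut}_{T_j}(X)$ jumps. By (3) and Lemma 9,
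$$\mathcal L_j\ge\log\frac1{\lambda l_*}\sum_\chi F(I_j,\chi)\operatorname{cut}_{T_j}(X)\ge\big(\Lambda(T_j)-O(a^2)\big)\log\frac1{\lambda l_*}.$$
Since $\Lambda(T_j)\le3Ka$, this gives (5).

Suppose next that the total length exceeds $l_*$. The tree $T_j$ is a union of fewer than $3K$ paths between species, so some $i,i'\in I_j$ are at distance at least $l_*/(3K)$. One of them, say $i$, is at distance $l\ge l_0:=l_*/(6K)$ from their last common ancestor. Given the states at $u_j$, at that ancestor and at $i'$, the probability that $i$ agrees with $i'$ is at most the largest entry of $P_l$.

Since $P_l=P_{l-l_0}P_{l_0}$, that entry is at most the largest entry of $P_{l_0}$. For small $a$, the latter is at most $1-\lambda_0l_0/2$, where $\lambda_0=\min_\alpha|Q_{\alpha\alpha}|>0$. At least half of the characters are constant on $I_j$, so for small $a$,
$$\mathcal L_j\ge\lambda_0l_0/4\ge3Ka\log(1/a)\ge\Lambda(T_j)\log(1/a).$$

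This proves (5). Summing over at most $n$ pieces and using (4) gives the lemma for small $a$. □

It is convenient to design examples with nonbinary trees. A *skeleton* is a marked tree of height at most 2, with edge lengths in $[1/2,2]$, in which every vertex is at most two edges from the root and every childless vertex is marked. For a pair of skeletons $R_1,R_2$, put
$$H(T)=\Lambda_{R_1}(T)+\Lambda_{R_2}(T).$$

LEMMA 13. *Fix $Q,p_1,p_2$ and $\varepsilon\in(0,1)$. For all sufficiently small $a$ there are $\tau,c,C>0$ such that the following holds for $n\ge C$. From any two skeletons one can construct source trees $S_1,S_2$, of height at most $a$ and with edge lengths at least $c/\log n$, such that for $N\ge C\log n$, with probability at least $1-e^{-cN}$, every $T\in\Omega$ satisfies*
$$\Pr(\mathbf D|T,\mathbf l)\le e^{-\tau N(H(T)-\varepsilon n)}\quad\text{for all }\mathbf l,\tag{6}$$
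$$\Pr(\mathbf D|T,\mathbf l)\ge e^{-\tau N(H(T)+\varepsilon n)}\quad\text{for all }\mathbf l\in[a,2a]^{E(T)}.\tag{7}$$
*For rational inputs, the construction takes polynomial time and gives rational edge lengths.*

PROOF. Let $\theta=\min(p_1,p_2)/4$ and assume $a\le\varepsilon\theta/3$. Multiply the lengths in $R_s$ by $a\theta/p_s$. Attach a new leaf $i$ below the mark of each species $i$. Every vertex now has at most $n$ children. Resolve each vertex with more than two children into a balanced binary tree.

A path from the root contains at most $4\lceil\log_2n\rceil$ new edges. Give each new edge length $a^2/(4\lceil\log_2n\rceil)$. Finally, suppress the vertices with one child, adding lengths, and delete the root if it is such a vertex. The result is a source tree $S_s$ of height at most $a/2+a^2\le a$.

The old edges keep their sets $X_e$. In the formula of Lemma 9, the new edges contribute at most $\sum_{e\text{ new}}\ell(e)|X_e|\le a^2n$. Therefore
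$$|\Lambda(T)-a\theta H(T)|\le a^2n\le\varepsilon\theta an/3.$$
Apply Lemmas 10–12 with $\varepsilon\theta/3$ in place of $\varepsilon$, and take $\tau=\theta a\log(1/a)$. □

REMARK 14. The proof leaves an unused margin of $\varepsilon\theta an/3$. By Lemma 9, changing all edge lengths and mixture weights by factors in $[1-\eta,1+\eta]$, with $\eta=\varepsilon\theta/9$, changes $\Lambda$ by at most this margin. The heights remain at most $a$. So the mixing bound of Theorem 5 holds on an open set of mixtures whose relative width does not depend on $n$.

The Cartesian product $R_1\square R_2$ has vertex set $V(R_1)\times V(R_2)$. A *horizontal* edge moves the first coordinate along an edge of $R_1$ and inherits its length. A *vertical* edge does the same for the second coordinate. Species $i$ sits at the point $(x_1(i),x_2(i))$, where $x_s$ is the marking of $R_s$. A *connector* is a subtree of the product that contains the points of all species.

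LEMMA 15. *From any $T\in\Omega$ one can compute, in polynomial time, a connector of horizontal length at most $\Lambda_{R_1}(T)$ and vertical length at most $\Lambda_{R_2}(T)$. Conversely, $\min_TH(T)$ is at most the length of any connector.*

PROOF. Optimal maps $f_1,f_2$ can be found by dynamic programming on $T$. For each edge $uv$ of $T$, join $(f_1(u),f_2(u))$ to $(f_1(v),f_2(v))$ by a shortest horizontal path followed by a shortest vertical path. Any spanning tree of the union of these paths is a suitable connector.

Conversely, given a connector, attach a leaf for each species at its point, and map every vertex to its position in the product. Prune unlabeled leaves, suppress vertices of degree two, and split vertices of degree above three into copies with the same image. These operations yield a member of $\Omega$ and do not increase the cost. □

2.2. *A narrow optimum and a wide plateau.* There is a $\kappa\in(0,1]$ such that, for every large even $m$, some 3-regular graph $G=(V,E)$ on $m$ vertices satisfies
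$$|\partial Z|\ge\kappa|Z|\qquad\text{for all }Z\subseteq V\text{ with }|Z|\le m/2;\tag{8}$$
see [4]. Set
$$k=\lceil12/\delta\rceil,\qquad\gamma=\frac{\kappa}{12k},\qquad b=\frac{5-\gamma}3.$$
Let $m$ be the largest even integer with $(k+3)m<n$, and choose such a graph $G$. We take $n$ large, so that $n\le2km$. Constants in $O(\cdot)$ may now depend on $k$ and $B$.

Both skeletons are stars with root $o$. The leaves of $R_1$ are the vertices $v\in V$, at distance 1 from $o$. The leaves of $R_2$ are the edges $e\in E$, at distance $b$, and the indices $j\in[k]$, at distance $1-1/(2k)$. We place the species as follows:

- one species at $(v,j)$ for each $v\in V$ and $j\in[k]$;
- one species at $(v,e)$ for each $e\in E$ and each endpoint $v$ of $e$;
- the remaining species, of which there are between 1 and $2(k+3)$, at $(o,o)$.

The *column* of $v\in V$ consists of the $k+3$ species with first coordinate $v$. The *row* of $r\in E\cup[k]$ consists of the species with second coordinate $r$. Trees that group the species by columns will be slightly better than trees that group them by rows, but far less numerous. Define
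$$\phi(T)=\Lambda_{R_1}(T)-m,\qquad H_0=\big(k+\tfrac12+3b\big)m.$$
The function $\phi$ measures how far $T$ is from being grouped by columns.

LEMMA 16. *Some $T_0\in\Omega$ has $H(T_0)\le H_0$. There is also a set $\mathcal P\subseteq\Omega$, with $|\mathcal P|\ge n^{km}e^{-O(n)}$, on which*
$$H\le H_0+\gamma m/2+k.$$

PROOF. Let $T_0$ be a tree in which every column is the leaf set of a pendant subtree. Map the internal vertices of the subtree of $v$ to $(v,o)$, and all other internal vertices to $(o,o)$. The cost is $m+km(1-\frac1{2k})+3bm=H_0$.

Let $\mathcal P$ be the set of trees in which every row is the leaf set of a pendant subtree. Map the internal vertices of the subtree of $r$ to $(o,r)$, and all other internal vertices to $(o,o)$. The cost is at most
$$(k+3)m+\tfrac32bm+k=H_0+\gamma m/2+k.$$
Each of the $k$ rows of size $m$ can be given any of $(2m-3)!!\ge(m-1)!$ rooted topologies. Hence $|\mathcal P|\ge((m-1)!)^k\ge n^{km}e^{-O(n)}$. □

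LEMMA 17. *A TBR move changes $\phi$ by at most 2. The number of trees with $\phi\le2m$ is at most $n^{3m}e^{O(n)}$.*

PROOF. Start from an optimal map to $R_1$. Deleting an edge and suppressing vertices of degree two does not increase its cost. Subdividing an edge is free if the new vertex copies the image of a neighbor. The new edge costs at most 2, the diameter of $R_1$. Since the inverse of a TBR move is a TBR move, the first claim follows.

If $\phi(T)\le2m$, an optimal map $f$ to $R_1$ changes value along at most $3m$ edges. The tree $T$ is determined by the following information:

- an unlabeled plane binary tree and the set of edges along which $f$ changes, for which there are $e^{O(n)}$ choices;
- the value of $f$ on each component left by deleting those edges, for which there are at most $(m+1)^{3m+1}$ choices;
- the label of each leaf, for which there are at most $2(k+3)$ choices once its image is known.

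Multiplying these bounds proves the second claim. □

The next lemma is the main combinatorial step. Near the column trees, $H$ grows much faster than the global bound requires, and this creates a barrier.

LEMMA 18. *Every $T\in\Omega$ satisfies*
$$H(T)\ge H_0+\frac{\gamma}{3k}\,\phi(T).\tag{9}$$
*If $\phi(T)\le2m$, then*
$$H(T)\ge H_0+\gamma\,\phi(T).\tag{10}$$

PROOF. Take the connector $\Gamma$ from Lemma 15 and root it at $(o,o)$. We first simplify it.

Call a point $(v,r)$ *off-axis* if $v\neq o$ and $r\ne o$. Its only neighbors in the product are $(v,o)$ and $(o,r)$. If an off-axis point has a child in $\Gamma$, replace the edge to its parent by the edge from that child to $(o,o)$. These two edges are opposite sides of a square, so they have the same direction and length. The result is again a connector, with one fewer off-axis point of degree two.

After repeating this, all off-axis points of $\Gamma$ are leaves, and we delete those that carry no species. Every point $(v,o)$ or $(o,r)$ of $\Gamma$ other than the root is now joined directly to $(o,o)$. A species at $(v,r)$ hangs either vertically from $(v,o)$ or horizontally from $(o,r)$.

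We use the following quantities:

- $Z=\{v\in V:(v,o)\notin\Gamma\}$ and $z=|Z|$;
- $g$, the number of $e\in E$ with $(o,e)\in\Gamma$;
- $y$, the number of species $(v,j)$ with $v\notin Z$ and $j\in[k]$ that hang horizontally;
- $d$, the total number of species that hang horizontally.

The horizontal length of $\Gamma$ is $m-z+d$. Thus
$$\zeta:=\Lambda_{R_1}(T)-(m-z+d)\ge0,\qquad\phi(T)=\zeta+d-z,$$
and $H(T)\ge\zeta+\operatorname{length}(\Gamma)$.

All species in the columns of $Z$ hang horizontally. Hence $kz\le d\le kz+y+2g$. For the same reason, every edge of $G$ that meets $Z$ is counted by $g$, so
$$g\ge(3z+|\partial Z|)/2.\tag{11}$$
In particular $z\le2g/3$. Since $k\ge6$, we obtain
$$(k-1)z\le\phi(T)\le\zeta+y+kg.\tag{12}$$

We next bound the length of $\Gamma$. The edges from $(o,o)$ to the points $(v,o)$, together with the edges to the species $(v,j)$, have total length
$$(m-z)+kz+k(m-z)\Big(1-\frac1{2k}\Big)+\frac y{2k}=\Big(k+\frac12\Big)m-\frac z2+\frac y{2k}.$$
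Now let $e\in E$. If $(o,e)\notin\Gamma$, the edges to the two species in the row of $e$ have total length $2b$. Otherwise these two edges and the edge from $(o,o)$ to $(o,e)$ have total length at least $b+2$, because $b\ge1$. Since $|E|=3m/2$ and $2-b=(1+\gamma)/3$, it follows that
$$H(T)-H_0\ge\zeta+\frac y{2k}+\frac{\gamma g}3+\Big(\frac g3-\frac z2\Big).\tag{13}$$
The last term is nonnegative by (11). Together with (12), this gives (9).

If $\phi(T)\le2m$, then (12) gives $z\le m/2$. By (8) and (11), $g\ge(3+\kappa)z/2$, and therefore
$$\frac g3-\frac z2\ge\frac{\kappa g}{3(3+\kappa)}\ge\frac{\kappa g}{12}=\gamma kg.$$
Since $\gamma\le1/(2k)$, inequalities (12) and (13) now give (10). □

2.3. *The mixing time.* Let $S_1,S_2$ be the source trees that Lemma 13 produces from these skeletons with $\varepsilon=\gamma/(24k^2)$. Then $\varepsilon n\le\gamma m/(12k)$. Partition $\Omega$ into
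$$\Omega_{\rm in}=\{\phi\le m\},\qquad\Omega_{\rm mid}=\{m<\phi\le2m\},\qquad\Omega_{\rm out}=\{\phi>2m\}.$$
On the continuous space, the same symbols denote the sets of states with these topologies.

LEMMA 19. *There are $c,C>0$ such that the following holds whenever $n\ge C$, $N\ge C\log n$, and the data satisfy (6) and (7). For every $(a,B)$-regular prior, $\pi_1(\Omega_{\rm in})\ge3/4$, and for every $\beta\in[0,1]$,*
$$\frac{\pi_\beta(\Omega_{\rm mid})}{\pi_\beta(\Omega_{\rm out})}\le\frac12\,|\Omega|^{-(1-\delta)}e^{-c\beta nN}.\tag{14}$$

PROOF. By (9), $H\ge H_0+\gamma m/(3k)$ outside $\Omega_{\rm in}$. Comparing with the tree $T_0$ of Lemma 16, we get from (6) and (7) that
$$1-\pi_1(\Omega_{\rm in})\le\frac{\sum_{T\notin\Omega_{\rm in}}w(T)}{w(T_0)}\le e^{Bn}|\Omega|\exp\Big(-\tau N\Big(\frac{\gamma m}{3k}-2\varepsilon n\Big)\Big).$$
The inner bracket is at least $\gamma m/(6k)\ge\gamma n/(12k^2)$. So the right side is at most $1/4$ when $C$ is large.

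Let $w_\beta(T)$ be the unnormalized heated weight. It is $w(T)^\beta$ in the discrete case and $\int\Pr(\mathbf D|T,\mathbf l)^\beta\,\Psi(T,d\mathbf l)$ in the continuous case. Take $T\in\Omega_{\rm mid}$ and $T'\in\mathcal P$. By (10) and Lemma 16, for large $n$,
$$H(T)-H(T')-2\varepsilon n\ge\gamma m/2-k-2\varepsilon n\ge\gamma m/4.$$
In both cases, (6), (7) and regularity give
$$\frac{w_\beta(T)}{w_\beta(T')}\le e^{2Bn}\exp(-\beta\tau N\gamma m/4).$$

By Lemmas 16 and 17, for large $n$ at least half of $\mathcal P$ lies in $\Omega_{\rm out}$. The same lemmas then give
$$\frac{\pi_\beta(\Omega_{\rm mid})}{\pi_\beta(\Omega_{\rm out})}\le n^{-(k-3)m}e^{O(n)}\exp\Big(-\frac{\tau\gamma}{8k}\,\beta nN\Big).$$
Finally, $m\ge n/(k+3)-2$ implies $(k-3)m\ge(1-\delta/2)n-2k$. Since $|\Omega|=n^ne^{O(n)}$, inequality (14) holds for large $n$. □

The same bottleneck is therefore present at every temperature. The following form of the standard conductance argument (compare [3, 13, 19]) shows that exchanges cannot bypass it.

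LEMMA 20. *If $\pi_1(\Omega_{\rm in})\ge3/4$, then every tempered chain of range at most $m/2$ satisfies*
$$T_{\rm mix}\sum_{i=1}^M\frac{\pi_{\beta_i}(\Omega_{\rm mid})}{\pi_{\beta_i}(\Omega_{\rm out})}\ge\frac12.$$

PROOF. Let $\mathcal G$ be the set of tuples with no coordinate in $\Omega_{\rm in}$. Let $\mathcal G'\subseteq\mathcal G$ consist of the tuples that also have a coordinate in $\Omega_{\rm mid}$. By Lemma 17, a sequence of at most $m/2$ TBR moves changes $\phi$ by at most $m$. So the chain can leave $\mathcal G$ only from $\mathcal G'$.

Start the chain from $\Pi(\,\cdot\,|\mathcal G)$. Since every step preserves $\Pi$, the law at each time is bounded above by the measure $\Pi/\Pi(\mathcal G)$. The probability of leaving $\mathcal G$ within $t$ steps is therefore at most
$$t\,\frac{\Pi(\mathcal G')}{\Pi(\mathcal G)}\le t\sum_{i=1}^M\frac{\pi_{\beta_i}(\Omega_{\rm mid})}{\pi_{\beta_i}(\Omega_{\rm mid}\cup\Omega_{\rm out})},$$
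where we used that $\Pi(\,\cdot\,|\mathcal G)$ is a product measure. At time $T_{\rm mix}$, the first coordinate lies in $\Omega_{\rm in}$ with probability at least $3/4-1/4$. The lemma follows. □

PROOF OF THEOREM 5. By Lemma 13, the data satisfy (6) and (7) with probability at least $1-e^{-cN}$. This event does not involve the prior, the ladder or the chain. Decrease $c$ so that $c\le1/(4k)$, which gives $cn\le m/2$. Since $\beta_i\ge\beta_M$ for all $i$, Lemmas 19 and 20 give (1). □

PROOF OF PROPOSITION 6. The entries of $P_l$ are bounded below for $l\in[a,2a]$. By regularity, $w(T)/w(T')\le e^{C_1nN}$ for all $T,T'$, where $C_1=C_1(Q,a,B)$.

Consider the symmetric SPR proposal that removes a uniform leaf and reinserts it on a uniform edge. Aldous [1] proved that its relaxation time is $O(n^3)$; the sharp order of its mixing time is found in [7]. Let $\mathsf K_\beta$ be the lazy Metropolis chain for $\pi_\beta$ with this proposal. By comparison of Dirichlet forms and variances, $\mathsf K_\beta$ has relaxation time $O(n^3e^{C_1\beta nN})$. The usual spectral bound [11] then gives an integer $t_0\le n^{O(1)}e^{O(\beta nN)}$ with $\mathsf K_\beta^{t_0}(T,\cdot)\ge\pi_\beta/2$ for all $T$.

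Let the MC$^3$ chain alternate $t_0$ steps of $\mathsf K_1\otimes\mathsf K_\beta$ with one Metropolis exchange of the two coordinates. Let $T^*$ maximize $w$. From any start, the heated coordinate equals $T^*$ after the first block with probability at least $1/(2|\Omega|)$. The exchange is then accepted with certainty. After the second block, the law of the pair is thus at least
$$\frac1{4|\Omega|}\,\mathsf K_1^{t_0}(T^*,\cdot)\otimes\pi_\beta.$$
This measure does not depend on the start. So every period of $2t_0+2$ steps contracts total variation distance by the factor $1-1/(4|\Omega|)$, and $8|\Omega|$ periods suffice. □

2.4. *Hardness of sampling.* Write $\operatorname{vc}(G)$ for the size of a minimum vertex cover of $G$. There is a $\xi\in(0,1)$ such that finding a vertex cover of size at most $(1+\xi)\operatorname{vc}(G)$ is NP-hard for graphs of maximum degree three [2].

Let $G=(V,E)$ be such a graph, without isolated vertices. We define new skeletons, with all edge lengths 1. Let $R_1$ be the star with root $o$ and leaf set $V$. Let $R_2$ consist of a root $o$ and a path $o,e',e''$ for each $e\in E$. Place one species at $(o,o)$. For each edge $e=uv$, place one species at each of the points
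$$(u,e'),\quad(u,e''),\quad(o,e''),\quad(v,e''),\quad(v,e').\tag{15}$$
In this order, the five points form a path in the product. The number of species is $n=5|E|+1$. Since $\operatorname{vc}(G)\ge|E|/3$, we have $n\le18\operatorname{vc}(G)$.

LEMMA 21. *We have $\min_TH(T)=5|E|+\operatorname{vc}(G)$. From any $T\in\Omega$ one can compute, in polynomial time, a vertex cover of size at most $H(T)-5|E|$.*

PROOF. Given a minimum cover, join $(o,o)$ to $(v,o)$ for each $v$ in the cover. For each $e$, add the path (15) and the edge from $(v,e')$ to $(v,o)$, where $v$ is one endpoint of $e$ in the cover. This connector has length $5|E|+\operatorname{vc}(G)$, which bounds $\min_TH(T)$ by Lemma 15.

Conversely, given $T$, Lemma 15 provides a connector $\Gamma$ with at most $H(T)$ edges. At most $H(T)-5|E|$ of its vertices carry no species; call these *extra*. For each extra vertex $(v,o)$, select $v$. For each extra vertex with second coordinate $e'$ or $e''$, select one endpoint of $e$.

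We claim that the selected vertices cover every edge $e$. Follow $\Gamma$ from $(o,e'')$ to $(o,o)$. The second coordinate first becomes $o$ in a step from $(x,e')$ to $(x,o)$, for some $x\in V\cup\{o\}$. If $(x,e')$ is extra, an endpoint of $e$ was selected. Otherwise $x$ is an endpoint of $e$, and $x$ was selected because $(x,o)$ is extra. This proves the second assertion, and with it the lower bound in the first. □

PROOF OF THEOREM 7. Apply Lemma 13 to these skeletons with $\varepsilon=\xi/54$. Call $T$ *good* if $H(T)\le\min H+3\varepsilon n$. By Lemma 21, a good tree yields a vertex cover of size at most
$$\operatorname{vc}(G)+3\varepsilon n\le(1+\xi)\operatorname{vc}(G).$$
When (6) and (7) hold, comparison with a minimizer of $H$ shows that the trees that are not good have posterior probability at most $e^{Bn}|\Omega|e^{-\tau\varepsilon nN}$. For large $C$, the expected posterior probability of the good trees therefore tends to 1 as $n\to\infty$.

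Suppose that an algorithm as in the theorem exists. Given $G$, construct $S_1,S_2$ and simulate $\mathbf D$ to within total variation distance $0.001$. This takes polynomial time, since it suffices to compute the transition matrices to inverse polynomial accuracy. Run the algorithm on the result. For large $n$, its output is good with probability at least $1-o(1)-0.99-0.001\ge0.005$.

Repeat the experiment a constant number of times and keep the smallest cover obtained. Graphs of bounded size are solved directly. This finds a $(1+\xi)$-approximate vertex cover in polynomial time with probability at least $2/3$. Hence NP $\subseteq$ BPP, which implies NP = RP by self-reducibility. □

**3. Future directions.** Like the theorem of [13], Theorem 5 concerns the worst initial state. Theorem 7 covers every efficiently generated start, but it rests on a complexity assumption. An unconditional lower bound for MC$^3$ started from independent uniform trees would be of interest.

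Our source trees have bounded height, which forces some edges to have length $O(1/\log n)$, and the two trees disagree on a large scale. We do not know how MC$^3$ behaves when all edge lengths are bounded below by a constant.

Finally, our results concern a single-tree model fitted to mixed data. They leave open whether the posterior can be sampled efficiently when the model used for inference is itself a mixture of two trees.
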